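# Fast Regret Rates for Non-Stationary Markov Decision Processes through Restarted Change-point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in a communicating Markov decision process (MDP) whose multinomial parameters change at unknown times and by unknown amounts. The worst-case regret is of order $\sqrt{KT}$ for $K$ stationary periods and $V^{1/3}T^{2/3}$ for total variation $V$. We show that the regret per round is squared when the directions of the changes are random and every recurrent behaviour is exposed to them. A variant of `R-BOCPD-UCRL2` then has expected regret $\tilde{\mathcal O}(\min\{K,\,1+V^{2/3}T^{1/3}\})$. It uses no forced exploration and knows nothing about the changes. Their times and sizes are arbitrary, so they may be undetectably small or occur at every round. The general bound is linear in an effective number of stationary periods. For every schedule of times and sizes we prove a lower bound that matches it up to logarithmic factors, even for an agent that knows the schedule and observes all actions. We also determine which local changes allow these rates: exactly those that touch every recurrent class of every policy.

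## 1 Introduction

A natural way to learn in a changing MDP is to run a stationary algorithm, watch its observations, and restart it when they change. Alami, Mahfoud and Moulines (2023) do this with `UCRL2` and a multinomial version of the detector `R-BOCPD`. Their agent never explores on behalf of the detector. On randomly generated MDPs it nevertheless performs almost as well as an oracle that knows the change-points.

Worst-case theory does not explain this. A change can hide in an action that the agent has stopped playing, and guarding against one such change already costs $\sqrt T$ (Garivier and Moulines, 2011). Delay bounds of the form $\log T/\mathrm{KL}$ explain only part of it. They assume that the monitored stream changes and that the preceding period was long, and they blow up for small changes.

We ask what a change costs when an adversary picks its time and size, but cannot control its direction exactly. The answer is a polylogarithmic amount, whatever the size. Many small changes cost less still.

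| Non-stationarity | Worst-case rate | This paper (random directions) |
|---|---|---|
| $K$ stationary periods | $\sqrt{KT}$ | $K$ |
| total variation $V$ | $\sqrt T+V^{1/3}T^{2/3}$ | $1+V^{2/3}T^{1/3}$ |
| a step of size $\epsilon$ at every round | $\sqrt T+\epsilon^{1/3}T$ | $1+\epsilon T$ |

The table omits logarithms and the parameters of the MDP.

**Key Contributions:**

1. We give a condition on the changes that covers jumps, drift and their mixtures. Under it, one algorithm has regret $\tilde{\mathcal O}(\bar K)$, where $\bar K$ is an effective number of stationary periods (Theorem 1). No minimum jump size or period length is assumed.
2. We prove that this rate is optimal for each schedule of change times and sizes, even among agents with full information (Theorem 2).
3. We show that the main hypothesis is sharp. Changes that miss one recurrent class, or that have fewer than two random dimensions, force polynomial regret (Theorem 3).

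## 2 Related work

### 2.1 Stationary problems

`UCRL2` is due to Jaksch et al. (2010). For bandits whose means are drawn from a bounded density, Lai (1987) obtained Bayes regret of order $\log^2T$, and Atsidakou et al. (2023) gave finite-time bounds. We use their idea of integrating over a random gap. In an MDP we control that gap by the isolation argument of Beier and Vöcking (2006).

### 2.2 Non-stationary bandits and MDPs

Wei and Luo (2021) attain the worst-case rates above in communicating MDPs, given a bound on the diameter. These rates are already optimal for bandits (Garivier and Moulines, 2011; Besbes et al., 2014). Gerogiannis et al. (2026) obtain nearly minimax bounds by change detection in episodic MDPs.

The closest work concerns bandits in which all arms change together. The observation that forced exploration is then unnecessary is due to Mukherjee and Maillard (2019) and Komiyama et al. (2024). The former give logarithmic bounds that depend on gaps and jump sizes, for well separated changes. The gap-free bounds of both papers are of order $\sqrt{KT}$, and the latter obtain $\epsilon^{1/3}T$ under drift.

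Random changes have also been modelled by Brownian motions of known volatility (Slivkins and Upfal, 2008) and by redraws from a prior (Mellor and Shapiro, 2013). Min and Russo (2023) give square-root bounds for general Bayesian models.

### 2.3 Online change-point detection and tracking

`R-BOCPD` was introduced for Bernoulli streams by Alami et al. (2020). From Alami et al. (2023) we take the multinomial detector and the overall design, but none of the theorems.

Our rates are known for a much easier problem: tracking the mean of one fully observed sequence in squared error. There Baby and Wang (2019) obtain $V^{2/3}T^{1/3}$, and Gafni et al. (2026) obtain $K\log T$ without detectability assumptions. Our effective number of periods resembles the segmentation of Huang and Wang (2025). Our unpredictability condition is a form of local nondeterminism (Berman, 1973).

## 3 Problem Formulation

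There are $O$ states, $A\ge2$ actions and $T\ge 2$ rounds. We write $i=(o,a)$ for a state-action pair and put $N=OA$. Playing $i_t$ at round $t$ produces a symbol $x_t\in\{1,\dots,m\}$ with multinomial law $\theta_{t,i_t}$. Through known maps, the symbol determines the reward $r(x_t)\in[0,1]$ and the next state $o(x_t)$.

The array $\theta_t=(\theta_{t,i})_i$ is the *model* at round $t$, and $\bar r_{t,i}$ are its mean rewards. The norm $\|\cdot\|$ is the $\ell_1$ norm on vectors, and its maximum over pairs on arrays.

**Supports and cycles.** The support of $\theta_{t,i}$ is unknown, but it is deterministic and does not depend on $t$. Nonzero entries are at least $\alpha$, and the MDP is communicating.

A *cycle* $C$ is the set of pairs that some deterministic stationary policy uses on one of its recurrent classes. Cycles depend only on the supports. Let $\mu_C(\theta)$ be the stationary law on $C$ and $\rho_C(\theta)$ its average reward. The optimal gain is $\rho^\star(\theta)=\max_C\rho_C(\theta)$ (Puterman, 1994).

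**Hitting times.** Let $H\ge1$ bound the expected time that any deterministic stationary policy takes, in any $\theta_t$ and from any state, to hit any set of states that meets all its recurrent classes. The diameter is at most $H$. One can always take $H=O\alpha^{-O}$. If every next state is possible from every pair, one can take $H=1/\alpha$.

**Exogeneity.** The random sequence $\theta_1,\dots,\theta_T$ is drawn before the interaction begins.

**Non-Stationarity.** An agent that settles on a cycle sees only the pairs of that cycle. We therefore define the *visible size* of an array $v$ as
$$\operatorname{vis}(v)=\min_C\max_{i\in C}\|v_i\|.$$
A *modulus* is a deterministic function $\omega(s,t)\in[0,2]$, defined for $s\le t$, that vanishes for $s=t$ and does not decrease when $[s,t]$ is enlarged.

**Definition 1 (Generic changes).** Let $\sigma\in(0,1]$. The sequence is $(\omega,\sigma)$-*generic* if the following hold.

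- **(G1) Size.** With probability at least $1-1/T$, $\|\theta_t-\theta_s\|\le\omega(s,t)$ for all $s\le t$.
- **(G2) Unpredictability.** Whenever $\omega(s,t)>0$, for every array $z$ and every $\delta>0$,
$$\mathbb P\big(\operatorname{vis}(\theta_t-z)\le\delta\mid\theta_1,\dots,\theta_s\big)\le\Big(\frac{\delta}{\sigma\,\omega(s,t)}\Big)^2 .$$
- **(G3) No ties.** For all $t$ and $i$, given the transition kernel and the other mean rewards of $\theta_t$, the mean $\bar r_{t,i}$ has a density bounded by $1/\sigma$.

Condition (G2) is relative: a small change needs only a proportionally small random part. Condition (G3) is not conditional on the past.

**Definition 2 (Effective number of periods).** $\bar K$ is the least number of intervals in a partition of $\{1,\dots,T\}$ such that each interval $[s,t]$ satisfies
$$(t-s+1)\,\omega(s,t)^2\le1\qquad\text{and}\qquad\sum_{u=s}^{t-1}\omega(u,u+1)\le1 .$$

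**Regret.** We use the regret of Alami et al. (2023), averaged over the models:
$$\mathfrak R=\mathbb E\sum_{t=1}^T\big(\rho^\star(\theta_t)-r(x_t)\big).$$

**Two examples.** Let $\theta_{t,i}=\Phi_i(Z_{t,i})$, where $Z_{t,i}\in[0,1]^k$ and $k\ge2$. For some $\lambda\in(0,1]$, assume that
$$\lambda\|z-z'\|_\infty\le\|\Phi_i(z)-\Phi_i(z')\|\le\lambda^{-1}\|z-z'\|_\infty .$$
Assume also that $z_1$ does not affect the law of the next state and raises the mean reward at rate at least $\lambda$. For instance, the reward may be Bernoulli with mean $\frac14+\frac12z_1$, and the next state may be independent of it, with a law that is an injective affine function of $z_2,\dots,z_k$.

*Example A (Perturbed sequences).* Fix $K$ stationary periods. At the start of each, an adversary picks $\bar Z\in[0,1]^{N\times k}$ as a function of the earlier models. Then $Z=(1-\kappa)\bar Z+\kappa U$, where $U$ is fresh and uniform and $\kappa\in(0,1]$. This is smoothed analysis in the sense of Spielman and Teng (2004). The case $\kappa=1$ gives independent redraws.

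*Example B (Random directions).* An adversary fixes a *schedule* of sizes $\epsilon_2,\dots,\epsilon_T\ge0$. It also fixes sets of pairs $\mathcal P_2,\dots,\mathcal P_T$, each meeting every cycle. Let $Y_1$ be uniform on $[0,2)^{N\times k}$ and let
$$Y_{t,i}=Y_{t-1,i}+\epsilon_t\,\xi_{t,i}\,\mathbb 1\{i\in\mathcal P_t\},$$
with independent standard Gaussian vectors $\xi_{t,i}$. Reflect into the cube: each coordinate of $Z_t$ is the distance from that coordinate of $Y_t$ to $2\mathbb Z$.

These changes can be local. If all transitions are possible, $\mathcal P_t$ may consist of the actions of a single state.

Put $Q(s,t)=\sum_{s<u\le t}\epsilon_u^2$. Let $K_\epsilon$ be the least number of intervals $[s,t]$ with $(t-s+1)Q(s,t)\le1$ that partition the rounds.

## 4 Change-point Detection without Forced Exploration

Throughout, $\Lambda=(m+5)\log(2NT)$.

### 4.1 `R-BOCPD` for multinomial streams

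For a stream $y=(y_1,\dots,y_n)$, let $\hat y$ be its vector of empirical frequencies. Its probability under the Laplace predictor is
$$\mathrm{Lp}(y)=\prod_{j=1}^n\frac{1+\#\{j'<j:y_{j'}=y_j\}}{m+j-1}.$$
The test *fires* on $y$ if some split $y=y'y''$ into nonempty parts satisfies
$$e^{-3\Lambda}\,\mathrm{Lp}(y')\,\mathrm{Lp}(y'')>\mathrm{Lp}(y).$$
This is the restart rule of `R-BOCPD` with the constant weight $\eta=e^{-3\Lambda}$.

### 4.2 Performance guarantees for the detector under drift

**Lemma 1 (False alarms).** Fix the models and a partition of the rounds into intervals. Suppose that each interval $I$, with first round $c$, satisfies $\|\theta_t-\theta_c\|^2\le\alpha/|I|$ for all $t\in I$. Then for any agent, with probability at least $1-1/T$, the test fires on no stream formed by the symbols of one pair during a subinterval of one $I$.

In place of a delay bound we use a deterministic statement, which holds however many changes the stream contains.

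**Lemma 2 (Silent streams).** Suppose that the test does not fire on a stream $y$ of length at most $T$. Then every prefix or suffix $y'$ of length $n\ge1$ satisfies $\|\hat y'-\hat y\|\le\sqrt{10\Lambda/n}$.

### 4.3 The `R-BOCPD-W` strategy

We add one rule to the detect-and-restart scheme. Whenever the length of a stream reaches a power of two, the statistics of `UCRL2` are *wiped*, but the streams are kept. Between two wipes, no pair is played more often than it had been before (apart from a first play, which causes a wipe). The detector therefore has a reference sample for whatever the agent does.

**Algorithm 1: `R-BOCPD-W`**

Time is divided into *epochs*, epochs into *phases*, and phases into *episodes*. Each pair has a stream, which is empty when an epoch begins.

1. At the start of an episode, let $n_i$ be the number of earlier plays of $i$ in the current phase and $\hat\theta_i$ their frequency vector. Let $\mathcal B_i$ be the set of probability vectors within $\sqrt{2\Lambda/n_i}$ of $\hat\theta_i$. If there is no such play, set $n_i=1$ and let $\mathcal B_i$ be the whole simplex.
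2. Solve
$$\tilde\rho+\tilde h(o)=\max_a\max_{\vartheta\in\mathcal B_{(o,a)}}\sum_x\vartheta(x)\big[r(x)+\tilde h(o(x))\big]\quad\text{for all }o.\tag{1}$$
Follow a deterministic policy attaining the maximum throughout the episode.
3. After each round, append $x_t$ to the stream of $i_t$.
   - If the test fires on this stream, begin a new epoch.
   - Otherwise, if its length is one of $1,2,4,\dots$, begin a new phase.
   - Otherwise, if $i_t$ has been played $n_{i_t}$ times in the episode, begin a new episode.

Equation (1) is the optimality equation of a finite communicating MDP whose actions are the vertices of the polytopes $\mathcal B_i$. It therefore has a solution, and $\tilde\rho\in[0,1]$ (Puterman, 1994). The algorithm does not use $\omega$, $\sigma$, $\alpha$ or $H$.

**Theorem 1 (Fast regret rate).** There is an absolute constant $c_0$ such that, on every $(\omega,\sigma)$-generic sequence, `R-BOCPD-W` satisfies
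$$\mathfrak R\le c_0\,\frac{mN^4H^6}{\alpha\,\sigma^3}\;\bar K\,\log^4(2NT).$$

**Corollary 1.** In Example A, $\mathfrak R=\tilde{\mathcal O}(K)$. In Example B, $\mathfrak R=\tilde{\mathcal O}(K_\epsilon)$, and
$$K_\epsilon\le\min\Big\{K,\ \ 1+(2T)^{1/3}V^{2/3},\ \ 1+\sqrt{2T\,Q(1,T)}\Big\},\tag{2}$$
where $K=1+\#\{t:\epsilon_t>0\}$ and $V=\sum_t\epsilon_t$. Here $\tilde{\mathcal O}$ hides a polynomial in $\log T,m,k,N,H,1/\alpha,1/\lambda$ and, in Example A, $1/\kappa$.

**Discussion (Why the size of a change cancels).** A change of size $\Delta$ goes unnoticed for about $\Delta^{-2}$ rounds. It matters only if two cycles were within about $\Delta$ of each other, which has probability of order $\Delta$. In that case it costs about $\Delta$ per round. The product of the three factors does not depend on $\Delta$.

The difficulty is that these factors are dependent and that unnoticed changes accumulate. Step 5 of Appendix C handles both by conditioning at a deterministic time chosen from the modulus.

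## 5 Lower Bounds

The *one-state model* has two actions and $k=2$. Its symbol consists of two independent bits with means $\frac14+\frac12z_1$ and $\frac14+\frac12z_2$. The first bit is the reward. Here $\alpha=1/16$, $\lambda=1/2$ and $H=1$.

**Theorem 2 (Optimality for every schedule).** There is an absolute constant $c_1>0$ such that, in Example B on the one-state model, every schedule and every agent satisfy $\mathfrak R\ge c_1K_\epsilon$. This holds even if the agent knows the schedule and sees a symbol of both actions after every round.

Each bound in (2) is tight for some schedules. With $K\ge2$ equal periods and jumps of size $\sqrt{K/T}$, an admissible interval contains at most one jump. Hence $K_\epsilon\ge K/2$, while all three bounds are of order $K$.

**Theorem 3 (Sharpness of (G2)).**

1. Consider Example B on any supports, with mean rewards $\frac14+\frac12z_1$. Suppose that the moving pairs instead form a fixed nonempty set $\mathcal P$ that misses some cycle. Then every agent has regret $\Omega(\sqrt T)$ on some schedule with at most one change.
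2. Replace the exponent $2$ in (G2) by $d\in(0,2)$. Then every agent has regret $\Omega(T^{(2-d)/(4-d)})$ on some sequence of one-state models with $\bar K\le2$ and with $\sigma$ depending only on $d$.

Corollary 1 and the first part give a dichotomy. Changes confined to a nonempty set of pairs have polylogarithmic cost if and only if that set meets every cycle.

## 6 Discussion & Overall Remarks

When changes are generic, a passive detector attains the optimal rate for jumps and drift alike. Unknown change-points, partial feedback and state dynamics then cost only logarithmic factors and constants of the MDP.

**Limitations and Future Work:** Theorem 1 bounds the regret in expectation over the changes, and it gives no guarantee for changes that miss a cycle. The supports are fixed, and $H$ can be exponentially larger than the diameter in sparse MDPs. We have not optimized the polynomial and logarithmic factors, and we report no experiments. We do not know whether $H$ can be replaced by the diameter.

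## Appendix A. Derivation of the detector guarantees

Let $\mathrm{ML}(y)=\max_\vartheta\prod_j\vartheta(y_j)$. If $y$ has length $n\le T$ and symbol counts $\nu_1,\dots,\nu_m$, then
$$\mathrm{Lp}(y)=\binom{n+m-1}{m-1}^{-1}\binom{n}{\nu_1,\dots,\nu_m}^{-1}.$$
This is the average likelihood under the uniform prior, so it is at most $\mathrm{ML}(y)$. The multinomial coefficient is at most $1/\mathrm{ML}(y)$, and the binomial coefficient is at most $(T+1)^m\le e^\Lambda$. Hence
$$e^{-\Lambda}\mathrm{ML}(y)\le\mathrm{Lp}(y)\le\mathrm{ML}(y).\tag{3}$$

**Proof of Lemma 1.** Fix a pair $i$ and rounds $u\le v\le t$ in one interval $I$. Let $y'$ and $y''$ be the symbols of $i$ in $[u,v)$ and in $[v,t]$. With products taken over the rounds $s\in[u,t]$ at which $i_s=i$, put
$$X_1=\frac{\mathrm{Lp}(y')\mathrm{Lp}(y'')}{\prod\theta_{s,i}(x_s)},\qquad X_2=\prod\frac{\theta_{s,i}(x_s)}{\theta_{c,i}(x_s)}.$$
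Each round multiplies $X_1$ by a factor of conditional mean at most $1$. It multiplies $X_2$ by a factor of conditional mean at most $1+\|\theta_s-\theta_c\|^2/\alpha\le1+1/|I|$. So $\mathbb EX_1\le1$ and $\mathbb EX_2\le e$.

By (3), firing at this split requires $X_1X_2>e^{2\Lambda}$. By Markov's inequality this has probability at most $4e^{-\Lambda}$. A union bound over at most $NT^3$ choices finishes the proof. ∎

**Proof of Lemma 2.** Consider a split with lengths $n'$ and $n''$. Silence and (3) give
$$n'\,\mathrm{KL}(\hat y'\|\hat y)+n''\,\mathrm{KL}(\hat y''\|\hat y)=\log\frac{\mathrm{ML}(y')\mathrm{ML}(y'')}{\mathrm{ML}(y)}\le5\Lambda .$$
Apply Pinsker's inequality to each term. ∎

## Appendix B. Control of the cycles

### B.1 Poisson equation

Fix a deterministic policy $\pi$, and identify each state $o$ with the pair $(o,\pi(o))$. Let $P_\theta$ be its transition matrix. Let $B$ contain exactly one state of each recurrent class.

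Suppose that $F$ has mean zero under $\mu_C(\theta)$ for every cycle $C$ of $\pi$. Let $h(o)$ be the expected sum of $F$ from $o$ until just before $B$ is hit, so that $h=0$ on $B$. Then
$$F=h-P_\theta h,\qquad\|h\|_\infty\le H\|F\|_\infty .\tag{4}$$
On $B$, the equation holds because the expected sum of $F$ over an excursion is zero.

Let $(\theta',F',h')$ be a second such triple, with $\|F'\|_\infty\le1$. Outside $B$ we have $(\mathrm{Id}-P_\theta)(h-h')=F-F'+(P_\theta-P_{\theta'})h'$. Therefore
$$\|h-h'\|_\infty\le H\|F-F'\|_\infty+H^2\|\theta-\theta'\|.\tag{5}$$

For $f\in[0,1]^N$, take $F=f-\langle\mu_C(\theta),f\rangle$ on $C$ and $F=0$ elsewhere. Averaging (4) under $\mu_C(\theta')$ gives
$$|\langle\mu_C(\theta')-\mu_C(\theta),f\rangle|=|\langle\mu_C(\theta'),(P_{\theta'}-P_\theta)h\rangle|\le H\|\theta-\theta'\|.\tag{6}$$
Mean rewards differ by at most $\|\theta-\theta'\|/2$, so each $\rho_C$ is $2H$-Lipschitz. Finally, mean return times are at most $1+H$. Thus $\mu_C$ gives mass at least $1/(2H)$ to each pair of $C$.

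### B.2 Gap between cycles

Let $\gamma(\theta)$ be the difference between the two largest entries of $(\rho_C(\theta))_C$. It is $4H$-Lipschitz.

**Lemma 3.** Under (G3), $\mathbb P(\gamma(\theta_t)\le\delta)\le2NH\delta/\sigma$.

*Proof.* A recurrent class is closed and irreducible, so no cycle contains another. If $\gamma\le\delta$, pick a pair $i$ that lies in the best cycle but not in the second best. Then
$$0\le\max_{C\ni i}\rho_C-\max_{C\not\ni i}\rho_C\le\delta .$$
Fix the kernel and the other mean rewards. The second maximum is then constant, and the first increases in $\bar r_{t,i}$ at rate at least $1/(2H)$. So $\bar r_{t,i}$ must lie in an interval of length $2H\delta$. Sum over $i$. ∎

### B.3 Optimism with stale data

**Lemma 4.** Suppose that every $\mathcal B_i$ contains a vector within $\delta$ of $\theta_{t,i}$. Then each cycle $C$ of the policy chosen in (1) satisfies
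$$\rho^\star(\theta_t)-\rho_C(\theta_t)\le4H\delta+4H\max_{i\in C}\sqrt{2\Lambda/n_i}.$$

*Proof.* The claim is trivial if $\delta H>1$, so assume $\delta H\le1$. Let $G(\vartheta)$ be the sum in (1), and put $\ell=(1+\max\tilde h-\min\tilde h)/2$. Then $G$ is $\ell$-Lipschitz on the simplex. For every $i=(o,a)$ this gives
$$\tilde\rho+\tilde h(o)\ge G(\theta_{t,i})-\ell\delta .$$
In the model $\theta_t$, some policy leads from a minimizer of $\tilde h$ to a maximizer in expected time at most $H$. Summing the inequality along it gives $2\ell-1\le H(1+\ell\delta)\le H+\ell$. Hence $\ell\le2H$.

Averaging the same inequality over an optimal cycle gives $\tilde\rho\ge\rho^\star(\theta_t)-2H\delta$. For $i\in C$, the maximizing vector in (1) is within $\delta+2\sqrt{2\Lambda/n_i}$ of $\theta_{t,i}$. So
$$\tilde\rho+\tilde h(o)\le G(\theta_{t,i})+2H\big(\delta+2\sqrt{2\Lambda/n_i}\big).$$
Average this under $\mu_C(\theta_t)$ and combine the two bounds. ∎

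## Appendix C. Analysis of `R-BOCPD-W`

We prove Theorem 1. The sign $\lesssim$ hides absolute constants.

### Step 1: Cells and good events

Take a partition attaining $\bar K$. Cut each interval of length $w\ge1/\alpha$ into parts of length $\lfloor\alpha w\rfloor$, the last possibly shorter. Cut the other intervals into single rounds. This gives at most $3\bar K/\alpha$ deterministic *cells*. Each cell $I$ satisfies $|I|\,\omega(I)^2\le\alpha$ and the second condition of Definition 2.

Let $\mathcal E_0$ be the event in (G1). Let $\mathcal E\subseteq\mathcal E_0$ be the event on which, in addition:

- the conclusion of Lemma 1 holds for the cells;
- for all $i,u,n$, the frequency vector of the first $n$ plays of $i$ from round $u$ on, if they occur, is within $\sqrt{2\Lambda/n}$ of the average of $\theta_{s,i}$ over those plays.

Apply the Azuma–Hoeffding inequality to each subset of symbols. It shows that the second item fails with probability at most $2^mNT^2e^{-\Lambda}\le1/T$. So $\mathbb P(\mathcal E^c)\le3/T$.

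A *piece* is a nonempty intersection of a cell with an episode. On $\mathcal E$ the test fires at most once in each cell, so a cell meets at most two epochs. By doubling, an epoch has at most $1+N\log_2(2T)$ phases, and a phase has at most that many episodes. On $\mathcal E$, each cell therefore has at most
$$J=2\big(1+N\log_2(2T)\big)^2$$
pieces. Call a round *regular* if it belongs to one of the first $J$ pieces of its cell.

### Step 2: From trajectories to cycles

Call round $t$ *recurrent* if $i_t$ lies in a cycle $C_t$ of the current policy. Put $g_t=\rho^\star(\theta_t)-\rho_{C_t}(\theta_t)$ in that case, and $g_t=0$ otherwise.

Condition on a sequence of models in $\mathcal E_0$ and on the history before a piece. Let $f_t$ be either $\bar r_t$ or a fixed vector in $[0,1]^N$. Define
$$F_t=\langle\mu_C(\theta_t),f_t\rangle-f_t\ \text{ on each cycle }C\text{ of the policy},\qquad F_t=1\ \text{ on transient states}.$$
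Let $h_t$ solve (4) for $F_t$. By (6), $\|F_{t+1}-F_t\|_\infty\le2H\|\theta_{t+1}-\theta_t\|$. By (5), $\|h_{t+1}-h_t\|_\infty\le3H^2\omega(t,t+1)$.

Sum over the piece, or over any initial part of it for which the membership of round $t$ is decided before $x_t$ is drawn. With $o_t$ the state at round $t$,
$$\mathbb E\sum_tF_t(o_t)\overset{(a)}=\mathbb E\sum_t\big(h_t(o_t)-h_t(o_{t+1})\big)\overset{(b)}\le2H+3H^2\le5H^2,\tag{7}$$
where (a) uses (4) and optional stopping, and (b) uses telescoping and Definition 2.

First take $f_t=\bar r_t$. Then $\rho^\star(\theta_t)-\bar r_{t,i_t}\le g_t+F_t(o_t)$. Use this on regular rounds. The other rounds cost at most $1$ each and do not occur on $\mathcal E$. Since $g_t\le1$,
$$\mathfrak R\le3+\sum_{\text{cells }I}\Big(5H^2J+\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_{t\in I}g_t\Big]\Big).\tag{8}$$

Next, at the start of each piece, *mark* some pairs as a function of the models and the past. Let $f$ be their indicator. The quantity $F_t(o_t)+f(i_t)$ is always nonnegative. It is at least $1/(2H)$ when $t$ is recurrent and $C_t$ contains a marked pair. Let $\mathcal T$ be an initial part of the regular rounds of a cell, decided as above. Then (7) gives
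$$\mathbb E\,\#\{t\in\mathcal T\text{ recurrent}:C_t\text{ has a marked pair}\}\le10H^3J+2H\,\mathbb E\,\#\{t\in\mathcal T:i_t\text{ is marked}\}.\tag{9}$$
These expectations are conditional on models in $\mathcal E_0$ and on the history before the cell.

### Step 3: Two sources of error

Fix a cell $I$ with first round $c$, and a recurrent round $t\in I$. Let $\tau_t$ be the first round of the current phase. Using the counts $n_i$ of the current episode, define
$$\bar n_t=\min\Big\{|I|,\ \min_{i\in C_t}n_i\Big\},\qquad b_t=\sqrt{\Lambda/\bar n_t},\qquad e_t=\omega(\min\{\tau_t,c\},c).$$
Note that $\omega(I)\le|I|^{-1/2}\le b_t$.

On $\mathcal E$, every model of the phase up to round $t$ is within $e_t+\omega(I)$ of $\theta_t$. Each $\mathcal B_i$ either contains an average of the corresponding vectors or is the whole simplex. Lemma 4 then gives
$$g_t\le14H\max\{b_t,e_t\}.\tag{10}$$
Moreover, $g_t>0$ implies $\gamma(\theta_t)\le g_t$.

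### Step 4: Rounds with $b_t\ge e_t$

Fix a power of two $n<2T$, and consider the rounds with $n/2<\bar n_t\le n$. On $\mathcal E$, (10) and the Lipschitz property of $\gamma$ give
$$g_t\le14H\sqrt{2\Lambda/n}\;\mathbb 1\big\{\gamma(\theta_c)\le18H\sqrt{2\Lambda/n}\big\}.$$

If $n\ge|I|$, there are at most $n$ such rounds. Otherwise, mark the pairs with $n_i\le n$. They are played at most $Nn$ times per piece. By (9), given the models, the expected number of such regular rounds is at most $12JNH^3n$.

By Lemma 3, the contribution of these rounds to (8) is
$$\lesssim JNH^3n\cdot H\sqrt{\Lambda/n}\cdot\frac{NH^2}{\sigma}\sqrt{\Lambda/n}.$$
Summing over $n$ gives a total $\lesssim JN^2H^6\Lambda\log(2T)/\sigma$.

### Step 5: Rounds with $e_t>b_t$

Here $T^{-1/2}<e_t\le2$. Fix an integer power of two $\Delta$, and consider the rounds with $\Delta\le e_t<2\Delta$. Only $\lesssim\log(2T)$ values of $\Delta$ occur. Let
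$$u=\max\{s\le c:\omega(s,c)\ge\Delta\}.$$
If this set is empty, there are no such rounds. The time $u$ is deterministic, and each round under consideration has $\tau_t\le u<c$.

*Cost of one round.* On $\mathcal E$, monotonicity of $\omega$ gives $\|\theta_t-\theta_u\|\le e_t+\omega(I)<4\Delta$. With (10),
$$g_t\le28H\Delta\;\mathbb 1\{\gamma(\theta_u)\le44H\Delta\}.\tag{11}$$

*Number of rounds.* Let $p_i$ be the length of the stream of $i$ at the start of round $u$. Let $z_i$ be its frequency vector, with $z_i=0$ if $p_i=0$.

Suppose that $i$ is played $s\ge1$ times in rounds $c,\dots,t-1$. No phase ends in rounds $u,\dots,t-1$, so the stream reaches no power of two in that time. Hence $p_i>s$.

The test did not fire at the last of these $s$ plays. Apply Lemma 2 to the first $p_i$ symbols and to the last $s$ symbols of the stream at that moment. On $\mathcal E$, the frequency vector of the latter is within $\sqrt{2\Lambda/s}+\omega(I)$ of $\theta_{c,i}$. Since $\omega(I)\le s^{-1/2}$,
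$$\|\theta_{c,i}-z_i\|\le2\sqrt{10\Lambda/s}+\sqrt{2\Lambda/s}+\omega(I)\le9\sqrt{\Lambda/s}.\tag{12}$$

Put
$$X=\operatorname{vis}(\theta_c-z),\qquad S=\#\{1\le n\le T:X\le9\sqrt{\Lambda/n}\}.$$
Mark the pairs with $\|\theta_{c,i}-z_i\|\ge X$. Every cycle contains one. By (12), on $\mathcal E$ each marked pair has been played at most $S$ times in the cell before any round under consideration.

Apply (9) to the regular rounds that are preceded, in the cell, by at most $NS$ marked plays. Given the models and the history before the cell, the expected number of rounds under consideration on $\mathcal E$ is at most
$$10H^3J+2H(NS+1).\tag{13}$$

*Decoupling.* Let $\mathcal H$ be generated by $\theta_1,\dots,\theta_u$ and the history before round $u$. Both $z$ and $\gamma(\theta_u)$ are $\mathcal H$-measurable. By exogeneity, $\theta_c$ has the same law given $\mathcal H$ as given $\theta_1,\dots,\theta_u$. Since $\omega(u,c)\ge\Delta$, (G2) yields
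$$\mathbb E[S\mid\mathcal H]\le\sum_{n=1}^T\frac{81\Lambda}{n\sigma^2\Delta^2}\lesssim\frac{\Lambda\log(2T)}{\sigma^2\Delta^2}.$$
Multiply (11) by (13), condition on $\mathcal H$, and apply Lemma 3 at time $u$. The contribution to (8) is
$$\lesssim H\Delta\cdot\frac{NH^2\Delta}{\sigma}\cdot\Big(H^3J+\frac{HN\Lambda\log(2T)}{\sigma^2\Delta^2}\Big).$$
Summing over $\Delta\le2$ gives a total $\lesssim JNH^6/\sigma+N^2H^4\Lambda\log^2(2T)/\sigma^3$.

### Step 6: Total regret bound

We have $J\lesssim N^2\log^2(2T)$ and $\Lambda\lesssim m\log(2NT)$. Each cell therefore contributes $\lesssim mN^4H^6\sigma^{-3}\log^4(2NT)$ to (8). There are at most $3\bar K/\alpha$ cells. ∎

## Appendix D. Derivation of Corollary 1

The preimage under $\Phi_i$ of a ball of radius $\delta$ has $\ell_\infty$-diameter at most $2\delta/\lambda$. So if two coordinates of $Z_{t,i}$ are conditionally independent with densities at most $M$, then conditionally
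$$\mathbb P(\|\theta_{t,i}-z_i\|\le\delta)\le(2M\delta/\lambda)^2.\tag{14}$$

**Example A.** Let $\omega(s,t)=2$ if a period begins in $(s,t]$, and $0$ otherwise. Then (G1) holds and $\bar K\le K$.

Condition on everything before the last draw up to round $t$. Then (14) with $M=1/\kappa$ and a union bound over pairs give (G2) with $\sigma=\lambda\kappa/(4N)$. Given also all coordinates except the first one of pair $i$, the mean $\bar r_{t,i}$ has density at most $1/(\lambda\kappa)$. This gives (G3).

**Example B.** Put
$$\beta=\lambda^{-1}\sqrt{2\log(2NkT^3)}\ge2,\qquad\omega(s,t)=\min\{2,\beta\sqrt{Q(s,t)}\}.$$
Gaussian tails give (G1). Each $Z_t$ is uniform, which gives (G3) with density $1/\lambda$.

For (G2), condition on $Y_1,\dots,Y_s$, and let $Q_i$ be the variance of a coordinate of $Y_{t,i}$. Each $\mathcal P_u$ meets every cycle, so every cycle contains a pair with $Q_i\ge Q(s,t)/N$. The reflected density is a sum of a unimodal density over two lattices of spacing $2$. For such a pair it is therefore at most
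$$1+\frac{2}{\sqrt{2\pi Q_i}}\le\frac{2\beta\sqrt N}{\omega(s,t)}.$$
Now (14) and a union bound over these pairs give (G2) with $\sigma=\lambda/(4N\beta)$.

Refine a partition attaining $K_\epsilon$ as in Step 1, with $\beta^{-2}$ in place of $\alpha$. Each part satisfies $|I|Q(I)\le\beta^{-2}$. This implies both conditions of Definition 2, the second by Cauchy–Schwarz. So $\bar K\le3\beta^2K_\epsilon$.

**Proof of (2).** Clearly $K_\epsilon\le K$. For the other bounds, build a partition greedily from maximal admissible intervals. Let their starts be $s_1<\dots<s_G$, so that $G\ge K_\epsilon$. For $j<G$ put $w_j=s_{j+1}-s_j$. Maximality gives
$$2w_j\,Q(s_j,s_{j+1})>1.\tag{15}$$
Summing square roots and applying Cauchy–Schwarz gives $G-1\le\sqrt{2TQ(1,T)}$. Also $Q(s_j,s_{j+1})\le(\sum_{s_j<u\le s_{j+1}}\epsilon_u)^2$. Summing cube roots and applying Hölder's inequality gives $G-1\le(2T)^{1/3}V^{2/3}$. ∎

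## Appendix E. Derivation of the lower bounds

In the one-state model, moving one coordinate by at most $\delta$ changes the law of the corresponding bit by at most $\frac43\delta^2$ in KL divergence.

### E.1 Proof of Theorem 2

Define
$$v_t=\max\Big\{\frac1t,\ \max_{1\le s<t}\min\Big\{Q(s,t),\frac1{t-s}\Big\}\Big\}.$$

**Step 1: Round $t$ has expected regret $\gtrsim v_t$.** The second bits are independent of everything relevant to the rewards, so we consider first coordinates only. Their value $y=(y_1,y_2)$ at round $t$, taken modulo $2$, is uniform and independent of the increments. Let $\mathbb P_y$ be the law of the observations before round $t$ given $y$. Put $\delta=\sqrt{v_t}/2$ and $y'=y+(0,\delta)$.

We claim that $\mathrm{KL}(\mathbb P_y\|\mathbb P_{y'})\le1$. If $v_t=1/t$, use the same increments in both cases. The two paths then differ by $\delta$, and the divergence is at most $\frac43t\delta^2\le1$.

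Otherwise let $s$ attain the maximum. Under $y'$, write the increment of action 2 at each $u\in(s,t]$ as $\zeta_u+\delta\epsilon_u^2/Q(s,t)$. Under $y$, write it as $\zeta_u$. The two laws of $\zeta$ have divergence $\delta^2/(2Q(s,t))$. For equal $\zeta$ and equal remaining increments, the paths agree up to round $s$ and differ by at most $\delta$ afterwards. The chain rule and data processing give
$$\mathrm{KL}(\mathbb P_y\|\mathbb P_{y'})\le\frac{\delta^2}{2Q(s,t)}+\frac43(t-s)\delta^2\le1 .$$

Consider the set where $y_2\in[0,\frac12]$ and $y_1-y_2\in[\delta/3,2\delta/3]$. It has probability $\delta/24$ and is disjoint from its translate by $(0,\delta)$. For $y$ in this set, action 1 is better at $y$ and action 2 is better at $y'$, each by at least $\delta/6$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $1/(2e)$. Integrating over the set proves the claim of this step.

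**Step 2: $\sum_tv_t\gtrsim K_\epsilon$.** Use the greedy partition of Appendix D. For $j<G$, let $W_j=[s_{j+1},s_{j+1}+w_j)$. By (15), $v_t\ge1/(2w_j)$ for every round $t\in W_j$.

If $W_j$ and $W_{j'}$ intersect and $j<j'$, then $w_j>w_{j+1}+\dots+w_{j'}$. Among the sets $W_j$ containing a given point, at most two therefore have lengths in any one range $[w,2w)$. It follows that
$$\sum_{j:\,t\in W_j}\frac1{w_j}\le8v_t\qquad(t\le T).$$
Summing over $t$ shows that at most $8\sum_tv_t$ of the sets lie inside $[1,T]$. The others contain $T+1$, so there are at most $2\log_2(2T)$ of them. Since $\sum_tv_t\ge\log(T+1)$, we get $K_\epsilon\le G\lesssim\sum_tv_t$. ∎

### E.2 Proof of Theorem 3

Both parts use the window argument of Garivier and Moulines (2011). Place $q$ consecutive windows of length $w=\lfloor(T-1)/q\rfloor$ after round 1.

**Part 1.** Let $q=\lfloor\sqrt T\rfloor$ and $\delta=1/(64H)$. Let $C_0$ be a cycle missed by $\mathcal P$. Let $\mathcal G$ be the event that the initial mean rewards lie in $[\frac12,\frac12+\frac\delta{4H}]$ on $C_0$ and in $[\frac12-2\delta,\frac12-\delta]$ elsewhere. Its probability is a positive constant.

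In a fixed model the optimal bias has span at most $H$. The expected regret between two stopping times is therefore at least $-H$.

On $\mathcal G$, solve (4) for $F=\bar r-\rho_{C_0}$ on $C_0$ and $F=0$ elsewhere. Then $\|h\|_\infty\le\delta/4$. Let $P_i$ be the next-state law of $i=(o,a)$. The quantity
$$\rho_{C_0}-\bar r_i+h(o)-P_ih$$
vanishes on $C_0$ and is at least $\delta/2$ elsewhere. Up to a telescoping term, each play outside $C_0$ thus costs at least $\delta/2$.

Run the agent with no change. If, given $\mathcal G$, every window contains a play outside $C_0$ with probability at least $\frac12$, the regret is $\Omega(q)$.

Otherwise pick a window where this fails, and put a change of size $1$ at its start. With probability bounded below, whatever the past, all pairs of $\mathcal P$ then get mean reward at least $\frac58$. In a communicating MDP every pair lies in a cycle. A cycle through $\mathcal P$ now has gain at least
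$$\tfrac12-2\delta+\tfrac1{16H}=\tfrac12+2\delta .$$
So each play in $C_0$ costs at least $\delta$. The observations are unaffected until the agent leaves $C_0$. With constant probability it therefore stays there for the whole window. Split time at the change and at the first later play outside $C_0$. The regret is then $\Omega(w)-2H$.

**Part 2.** Let $q=\lfloor T^{(2-d)/(4-d)}\rfloor$, and start from a uniform $Y$. At a change, redraw the parameter of action 2 uniformly. Move that of action 1 by $U^{1/d}\xi$, where $U$ and $\xi$ are independent and uniform on $[0,1]$ and $[-1,1]^2$. Reflect as in Example B.

With the modulus of Example A, (G1) and (G3) hold. Given $U$, the reflected coordinates of action 1 have density at most $U^{-1/d}$. By (14), its small-ball probability is at most
$$\mathbb E\min\{1,16\delta^2U^{-2/d}\}=\mathcal O_d(\delta^d).$$
So (G2) holds with exponent $d$.

Let $\mathcal G$ be the event that the initial first coordinates lie in $[\frac12,\frac58]$ for action 1 and in $[0,\frac14]$ for action 2. With no change, suppose that given $\mathcal G$ action 2 is played in every window with probability at least $\frac12$. Then the regret is $\Omega(q)$.

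Otherwise put the change at the start of a window where this fails. Independently of the past, with probability $\frac18(10\sqrt w)^{-d}$, both of the following hold:

- $U^{1/d}\le1/(10\sqrt w)$;
- the new first coordinate of action 2 is at least $\frac78$.

Action 2 is then better by a constant. The law of $w$ symbols of action 1 moves by at most $8/300$ in KL divergence, hence by less than $\frac14$ in total variation. So action 2 is never played in the window with conditional probability at least $\frac14$. The regret is $\Omega(w^{1-d/2})=\Omega(T^{(2-d)/(4-d)})$. ∎
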